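# Necessary and sufficient conditions for strong duality in moment bounds on conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest conditional expectation compatible with finitely many moments is bounded by a semi-infinite linear program. Van Eekelen proved that this dual is exact if the objective is bounded, the probability of the conditioning event is bounded away from zero, and a Slater condition holds. We show that the first two assumptions can be dropped, and we identify the weakest condition that can replace the third. Without shape restrictions, the dual is exact for all bounded objectives if and only if two finite-dimensional geometric conditions hold. When the event also varies, exactness is all or nothing: either it always holds, or in some instance the dual extracts no information from the moments. A dual with at most one extra multiplier vector per moment is exact for every convex class of distributions, and this number cannot be reduced.

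**Keywords:** conditional expectations, generalized moment problem, strong duality, constraint qualifications, side information

## 1 Introduction

Distribution-free bounds are usually proved by majorizing the quantity of interest with a combination of functions whose expectations are known. Strong duality says that this method loses nothing. In this paper we determine when that is the case for a conditional expectation $\mathbb E[g(X)\mid X\in\Xi]$, given $m$ generalized moments of $X$.

Our starting point is Theorem 1 of van Eekelen [1]. For a convex class of distributions, it states that the sharp bound equals the value of a conic dual under three assumptions:

- **(A1)** The function $g$ is bounded.
- **(A2)** The probability of $\Xi$ is bounded away from zero on the ambiguity set.
- **(A3)** The moment vector is interior to the moment cone.

These are restrictive. The newsvendor cost violates (A1), a rare event can violate (A2), and a singular covariance matrix violates (A3).

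For ordinary expectations, duality under interiority is classical [2–4], and Popescu [5] treats shape restrictions. Halaseh, Magron and Skomra [6] recently proved dual attainment for polynomial data under relative interiority. Ratios of expectations have been studied in robust Bayesian analysis [7, 8], and recently by Salako and Muhammad [9], whose denominator is bounded away from zero. The duality conditions in these works are sufficient conditions. Duffin, Jeroslow and Karlovitz [10] characterize a uniform form of linear semi-infinite duality, in which (in our terms) the objective is fixed and the moments vary. We fix the moments and vary the objective and the event.

At boundary moment vectors one can change the dual. General tools are facial reduction [11, 12] and its counterpart for moments, the core variety [13, 14]. Bouchard and Nutz [15], Burzoni, Frittelli and Maggis [16], and Larsson, Ramdas and Ruf [17, Theorem 3.1] obtain exact duals by ignoring sets that no feasible distribution charges. These results do not say when the original dual, which needs no knowledge of those sets, is exact.

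We make three contributions.

1. We give necessary and sufficient conditions for the dual of [1] to be exact for a given event and all bounded objectives (Theorem 2). The characterization covers the class of all distributions and the symmetric class. The conditions are sufficient for every mixture class, and they follow from (A3) alone.
2. We prove an all-or-nothing alternative over all events, allowing unbounded objectives (Theorem 3). In particular, consider continuous moment functions on a connected support, without shape restrictions. At every feasible relative boundary moment vector, some conditional probability has sharp bound 0 and dual bound 1.
3. For arbitrary convex classes, we give an exact dual without (A1)–(A3), attained whenever its value is finite (Theorem 1). Under (A3) it is the dual of [1]. The number of extra multipliers is optimal (Proposition 3).

To our knowledge, Theorems 2 and 3 are new, and they are the main results. Theorem 1 is an adaptation of facial reduction. Without shape restrictions, its essential content also follows from [17] and Dinkelbach's linearization [18].

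Section 2 develops the theory, Section 3 gives examples, and Section 4 treats distributionally robust optimization (DRO). Section 5 concludes. The Appendix contains the proofs of the auxiliary results.

## 2 A duality theory for conditional-bound problems

We state the problem in Section 2.1 and introduce the duals in Section 2.2. Sections 2.3 and 2.4 contain the theorems.

### 2.1 Problem statement

Let $\Xi\subseteq\Omega\subseteq\mathbb R^n$ be Borel sets, let $h:\Omega\to\mathbb R^m$ and $g:\Omega\to\mathbb R$ be measurable, and let $q\in\mathbb R^m$. Write $\phi=h-q$. Let $\mathcal P_0$ be a convex class of distributions on $\Omega$ under which $h$ and $g1_\Xi$ are integrable. We call $\mathcal P_0$ *unrestricted* if it contains all such distributions.

A distribution $\mathbb P\in\mathcal P_0$ is *feasible* if $\mathbb E_{\mathbb P}\phi=0$. We study

$$
v=\sup\{\mathbb E_{\mathbb P}[g(X)\mid X\in\Xi]:\ \mathbb P\text{ feasible},\ \mathbb P(\Xi)>0\}.\tag{1}
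$$

We only consider *admissible* events, meaning that some feasible distribution charges $\Xi$. Thus $v\in(-\infty,\infty]$.

We write $K^*=\{\lambda:\lambda^\top y\ge0\ \forall y\in K\}$. Conic hulls are convex and contain the origin. We use standard finite-dimensional convex analysis [19] and Richter's theorem [20]. The latter states that if a finite measure is concentrated on $B$ and integrates a function $f$ with values in $\mathbb R^k$, then some finitely supported measure on $B$ gives $f$ the same integral.

### 2.2 The value function and a family of duals

Let $\mathcal A$ be the cone generated by $\mathcal P_0$. For $\nu\in\mathcal A$, put

$$
\Phi(\nu)=\int\phi\,d\nu,\qquad W(\nu)=\nu(\Xi),\qquad N(\nu)=\int_\Xi g\,d\nu .
$$

The dual of [1] can be written as

$$
d_0=\inf\{\tau:\ \lambda^\top\Phi(\nu)+\tau W(\nu)-N(\nu)\ge0\quad\forall\nu\in\mathcal A\}.\tag{2}
$$

In [1] one may add a nonpositive constant to $\lambda^\top\phi$. Raising that constant to zero preserves feasibility, so the two formulations are equivalent. For the unrestricted class, the constraint in (2) reads

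$$
\lambda^\top\phi\ge(g-\tau)1_\Xi\quad\text{on }\Omega.\tag{3}
$$

As in [1], we use the Charnes–Cooper normalization $W(\nu)=1$. Define

$$
D=\{\Phi(\nu):\nu\in\mathcal A,\ W(\nu)=1\},\qquad V(y)=\sup\{N(\nu):\nu\in\mathcal A,\ W(\nu)=1,\ \Phi(\nu)=y\}.
$$

Then $V$ is concave on $D$ and $V(0)=v$. Let $\mathcal K=\Phi(\mathcal A)$, and let $L=\mathcal K\cap(-\mathcal K)$ be the largest subspace in this cone.

**Lemma 1.**

(i) *A pair $(\lambda,\tau)$ is feasible in (2) if and only if $V(y)\le\tau+\lambda^\top y$ on $D$.*

(ii) *The set $D\cap L$ is a neighborhood of $0$ in $L$.*

(iii) *The dual value is*
$$
d_0=\lim_{\varepsilon\downarrow0}\ \sup\{\mathbb E_{\mathbb P}[g\mid\Xi]:\ \mathbb P\in\mathcal P_0,\ \mathbb P(\Xi)>0,\ \|\mathbb E_{\mathbb P}h-q\|\le\varepsilon\,\mathbb P(\Xi)\}.
$$

A vector is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive. Such vectors form a convex cone. The dual of *depth* $r$ is the convex program

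$$
d_r=\inf\Big\{\tau:\ \big(\lambda_1^\top\Phi(\nu),\dots,\lambda_r^\top\Phi(\nu),\ \lambda^\top\Phi(\nu)+\tau W(\nu)-N(\nu)\big)\ge_{\rm lex}0\quad\forall\nu\in\mathcal A\Big\},\tag{4}
$$

with variables $\tau\in\mathbb R$ and $\lambda,\lambda_1,\dots,\lambda_r\in\mathbb R^m$. Testing the constraint on feasible distributions gives $d_r\ge v$.

### 2.3 Strong duality without regularity conditions

We apply facial reduction to $\mathcal K$. Put $\mathcal K_0=\mathcal K$, choose $\mu_{r+1}$ in the relative interior of $\mathcal K_r^*$, and set

$$
\mathcal K_{r+1}=\{y\in\mathcal K_r:\mu_{r+1}^\top y=0\},\qquad \mathcal A_r=\{\nu\in\mathcal A:\Phi(\nu)\in\mathcal K_r\}.
$$

**Lemma 2.** *Every element of $\mathcal K_r^*$ vanishes on $\mathcal K_{r+1}$. There is a smallest integer $s\ge0$ such that $\mathcal K_r=L$ for all $r\ge s$, and $s\le m-\dim L$.*

The number $s$ is determined by $\mathcal K$ alone. It is zero exactly when $q$ lies in the relative interior of $\{\mathbb E_{\mathbb P}h:\mathbb P\in\mathcal P_0\}$, and hence under (A3).

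**Theorem 1 (Exact dual).** *For every convex class $\mathcal P_0$:*

(a) *A pair $(\lambda,\tau)$ extends to a feasible solution of (4) if and only if the inequality in (2) holds on $\mathcal A_r$.*

(b) *For $r\ge s$, and in particular for $r=m$, we have $d_r=v$. The infimum is attained if $v<\infty$.*

*Consequently, under (A3) alone, (2) is exact, and it is attained whenever its value is finite.*

*Proof.* (a) Take a feasible solution of (4) and $k<r$. If $\lambda_1,\dots,\lambda_k$ vanish on $\mathcal K_k$, the constraint forces $\lambda_{k+1}\in\mathcal K_k^*$. By Lemma 2, $\lambda_{k+1}$ then vanishes on $\mathcal K_{k+1}$. By induction, the first $r$ entries in (4) vanish on $\mathcal A_r$, so the last entry is nonnegative there.

Conversely, take $\lambda_k=\mu_k$. On $\mathcal A_r$ the first $r$ entries vanish. If $\nu\notin\mathcal A_r$, let $k$ be the first index with $\Phi(\nu)\notin\mathcal K_k$. Then the first $k-1$ entries vanish and the $k$th is positive.

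(b) By weak duality we may assume $v<\infty$. The value function of the cone $\mathcal A_s$ is the restriction of $V$ to $D\cap L$. This restriction is concave and finite at $0$, which is a relative interior point by Lemma 1(ii). It is therefore finite throughout and has a supergradient $\kappa$ at $0$ [19, Theorem 23.4]. So $V(y)\le v+\kappa^\top y$ on $D\cap L$. By Lemma 1(i), applied to $\mathcal A_s$, the pair $(\kappa,v)$ satisfies the inequality in (2) on $\mathcal A_s$. Now apply (a). ∎

### 2.4 Necessary and sufficient conditions for the original dual

We now determine when no extra multipliers are needed. Except in Corollary 1, the class $\mathcal P_0$ is unrestricted in this subsection. Put $\Omega_r=\phi^{-1}(\mathcal K_r)$ and $S=\phi^{-1}(L)$. For $B\in\{\Omega,S\}$, put

$$
D(B)=\operatorname{conv}\phi(B\cap\Xi)+\operatorname{cone}\phi(B\setminus\Xi).
$$

The set $S$ is the core variety. The next lemma collects its known properties [13, 14] in our notation.

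**Lemma 3.** *The cone $\mathcal A_r$ consists of the measures in $\mathcal A$ that are concentrated on the Borel set $\Omega_r$. Moreover, $\operatorname{cone}\phi(S)=L$ and $D(S)=D\cap L$. Every feasible distribution is concentrated on $S$, and every point of $S$ is an atom of some feasible distribution.*

Theorem 1 therefore gives, whenever $v<\infty$, a vector $\kappa$ with

$$
\kappa^\top\phi\ge(g-v)1_\Xi\quad\text{on }S.\tag{5}
$$

Define the convex cones

$$
\Lambda(B)=\{\lambda:\ \lambda^\top\phi\ge0\text{ on }B\setminus\Xi,\ \ \lambda^\top\phi\text{ is bounded below on }B\cap\Xi\},\qquad T(B)=\Lambda(B)^*.
$$

Geometrically, $T(B)$ is the recession cone of $\operatorname{cl}D(B)$ [19, Corollary 14.2.1]. Let $C_0=\operatorname{conv}\phi(\Xi\cap S)$ and $C_1=\operatorname{conv}\phi(\Xi\setminus S)$. Our two conditions are:

- **(G1)** $0\notin\operatorname{cl}\big(C_1+R\,D(\Omega)\big)$ for every $R>0$.
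- **(G2)** $(-C_0)\cap T(\Omega)\subseteq T(S)$.

Informally, (G1) prevents nearly feasible distributions from placing conditional mass outside $S$. Condition (G2) prevents mass outside $S$ from making new conditional distributions on $S$ possible. Under (A3) we have $S=\Omega$, so $C_1$ is empty and both conditions hold.

**Theorem 2 (Characterization of strong duality).** *Fix an admissible event $\Xi$. Then $d_0=v$ for every bounded measurable $g$ if and only if (G1) and (G2) hold.*

*Proof.* We write $v(g)$ and $d_0(g)$ to show the objective. Let $\chi=1_{\Omega\setminus S}$, so that $v(\chi)=0$.

*Step 1: (G1) is equivalent to $d_0(\chi)=0$.* If $C_1=\emptyset$, both statements hold. Assume $C_1\ne\emptyset$ and fix $R>0$.

If $d_0(\chi)=0$, choose $(\lambda,\tau)$ satisfying (3) for $\chi$, with $0<\tau<1/(R+1)$. Then $\lambda^\top y\ge1-\tau$ on $C_1$ and $\lambda^\top y\ge-\tau$ on $D(\Omega)$. Thus $\lambda^\top y\ge1-(R+1)\tau>0$ on $C_1+R\,D(\Omega)$, which gives (G1).

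Conversely, under (G1), strict separation gives $\lambda$ with

$$
\inf_{y\in C_1}\lambda^\top y+R\inf_{y\in D(\Omega)}\lambda^\top y>0 .
$$

Both infima are finite, so $\lambda^\top\phi\ge0$ off $\Xi$. The second is nonpositive because $0\in D(\Omega)$. We may therefore scale $\lambda$ so that the first equals $1$, and then the second exceeds $-1/R$. Hence $(\lambda,1/R)$ satisfies (3) for $\chi$. Letting $R\to\infty$ gives $d_0(\chi)=0$.

*Step 2: a lower bound on the dual value.* Let $g$ be bounded, and put $J=T(\Omega)\cap L$. For $y\in C_0+J$, define

$$
U(y)=\sup\{\mathbb E_{\mathbb Q}g:\ y-\mathbb E_{\mathbb Q}\phi\in J\},
$$

where $\mathbb Q$ ranges over finitely supported distributions on $\Xi\cap S$. This function is concave and bounded. Since $\phi(S\setminus\Xi)\subseteq J$, its domain contains $D(S)$, which is a neighborhood of $0$ in $L$ by Lemmas 1 and 3.

If $(\lambda,\tau)$ satisfies (3), then $\lambda\in\Lambda(\Omega)$ because $g$ is bounded. Whenever $-\mathbb E_{\mathbb Q}\phi\in J$, it follows that $\mathbb E_{\mathbb Q}g\le\tau+\lambda^\top\mathbb E_{\mathbb Q}\phi\le\tau$. Hence

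$$
d_0(g)\ge U(0).\tag{6}
$$

*Step 3: under (G1), equality holds in (6).* Let $\bar\lambda\in L$ be a supergradient of $U$ at $0$. For $x\in\Xi\cap S$ and $z\in J$,

$$
g(x)\le U(\phi(x)+z)\le U(0)+\bar\lambda^\top(\phi(x)+z).
$$

Scaling $z$ shows that $\bar\lambda$ is nonnegative on $J$. Taking $z=0$ shows that $\psi(\bar\lambda)\le U(0)$, where

$$
\psi(\lambda)=\sup_{x\in\Xi\cap S}\{g(x)-\lambda^\top\phi(x)\}.
$$

Let $\Lambda'$ be the orthogonal projection of $\Lambda(\Omega)$ onto $L$. Its dual cone within $L$ is $J$, so $\bar\lambda\in\operatorname{cl}\Lambda'$ by the bipolar theorem. The convex function $\psi$ depends only on the projection of its argument onto $L$, and it is finite on $\Lambda'$. The open segment from $\bar\lambda$ to a relative interior point of $\Lambda'$ lies in $\Lambda'$ [19, Theorem 6.1]. Convexity along this segment gives, for each $\varepsilon>0$, a vector $\lambda\in\Lambda(\Omega)$ with $\psi(\lambda)\le U(0)+\varepsilon$.

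Since $g-\lambda^\top\phi$ is bounded above on $\Xi$, there is $M>0$ such that

$$
\lambda^\top\phi\ge\big(g-U(0)-\varepsilon-M\chi\big)1_\Xi\quad\text{on }\Omega .
$$

Step 1 gives $\lambda'$ with $\lambda'^\top\phi\ge(\chi-\varepsilon/M)1_\Xi$ on $\Omega$. Thus $(\lambda+M\lambda',\,U(0)+2\varepsilon)$ satisfies (3). Letting $\varepsilon\downarrow0$ proves the claim.

*Step 4: sufficiency.* Assume (G1) and (G2), and take $\kappa$ from (5). Then $\kappa\in\Lambda(S)$. If $-\mathbb E_{\mathbb Q}\phi\in J$, then $-\mathbb E_{\mathbb Q}\phi\in T(S)$ by (G2), so

$$
\mathbb E_{\mathbb Q}g\le v(g)+\kappa^\top\mathbb E_{\mathbb Q}\phi\le v(g).
$$

Hence $d_0(g)=U(0)\le v(g)$. Weak duality gives the reverse inequality.

*Step 5: necessity.* Step 1 shows that (G1) is necessary. Suppose (G2) fails. Then there are a finitely supported $\mathbb Q$ on $\Xi\cap S$ and a vector $\kappa\in\Lambda(S)$ such that $-\mathbb E_{\mathbb Q}\phi\in J$ and $\kappa^\top\mathbb E_{\mathbb Q}\phi>0$. Let $M$ be the largest value of $\kappa^\top\phi$ on the support of $\mathbb Q$, and put

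$$
g=\min\{\kappa^\top\phi,M\}\,1_{\Xi\cap S}.
$$

Because $\kappa\in\Lambda(S)$, this function is bounded and satisfies $g1_\Xi\le\kappa^\top\phi$ on $S$. Thus $v(g)\le0$. However, (6) gives $d_0(g)\ge\mathbb E_{\mathbb Q}g=\kappa^\top\mathbb E_{\mathbb Q}\phi>0$. ∎

The theorem extends to the mixture classes of [1, 5]. Let $(\mathbb T_t)_{t\in\mathcal T}$ be a measurable family of distributions that integrate $h$, indexed by a Borel subset of a Euclidean space. Put $w(t)=\mathbb T_t(\Xi)$ and $\tilde\Xi=\{w>0\}$. Define $\tilde\phi(t)=\Phi(\mathbb T_t)/w(t)$ on $\tilde\Xi$ and $\tilde\phi(t)=\Phi(\mathbb T_t)$ elsewhere.

**Corollary 1 (Mixture classes).** *Let $\mathcal P_0$ consist of all mixtures of the $\mathbb T_t$ that integrate $h$. If $(\mathcal T,\tilde\phi,\tilde\Xi)$ satisfies (G1) and (G2), then $d_0=v$ for all bounded $g$. The converse holds if some measurable $\iota:\Omega\to\mathcal T$ satisfies $\mathbb T_t(\iota=t)=1$ for all $t$.*

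The converse covers distributions symmetric about zero, with $\iota(x)=|x|$. It also covers spherically symmetric and exchangeable distributions.

We next let the event vary and allow unbounded objectives. Fix a real-valued measurable function $b\ge1+\|\phi\|$, and call $g$ *$b$-bounded* if $g/b$ is bounded.

**Theorem 3 (All or nothing).**

(a) *Suppose that some $\mu\in\mathbb R^m$ satisfies*
$$
\mu^\top\phi\ge b\,1_{\Omega\setminus S}\quad\text{on }\Omega.\tag{7}
$$
*Then $d_0=v$ for every admissible event and every $b$-bounded $g$, with dual attainment if $v<\infty$.*

(b) *Otherwise, there are an admissible event $\Xi$ and a $b$-bounded $g\ge0$ with*
$$
v=0\qquad\text{and}\qquad d_0=\sup_\Xi g\in\{1,\infty\}.
$$
*If no $\mu$ satisfies even $\mu^\top\phi\ge1_{\Omega\setminus S}$ on $\Omega$, one can take $g=1_{\Omega\setminus S}$.*

The value $\sup_\Xi g$ is what one gets from $\lambda=0$, that is, by ignoring the moments.

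*Proof.* (a) We may assume $v<\infty$. Take $\kappa$ from (5), and let $|g|\le Cb$. Outside $S$,
$$
(g-v)1_\Xi-\kappa^\top\phi\le Mb,\qquad M=C+|v|+\|\kappa\|.
$$
Hence $(\kappa+M\mu,v)$ satisfies (3).

(b) Here $S\ne\Omega$. Since $\operatorname{cone}\phi(S)=L$, there is a finite nonempty set $F\subseteq S$ with $\operatorname{cone}\phi(F)=L$. This cone contains $-\sum_{c\in F}\phi(c)$, so there are weights $p_c>0$ with $\sum_{c\in F}p_c\phi(c)=0$. Consider the admissible events

$$
\Xi_a=(\Omega\setminus S)\cup\{a\},\qquad a\in F.
$$

An objective $g$ that vanishes on $S$ has $v=0$ for each of them. Suppose that, for such a $g$ and a common $\tau>0$, each $\Xi_a$ has a dual feasible pair $(\lambda_a,\tau)$. Define the matrix

$$
H_{ac}=p_c\,\lambda_a^\top\phi(c),\qquad a,c\in F.
$$

Its rows sum to zero. Its off-diagonal entries are nonnegative, because $c\notin\Xi_a$ for $c\ne a$. So $H$ is the generator of a finite Markov chain, and there is a probability vector $\pi$ with $\pi^\top H=0$.

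The vector $\bar\mu=\sum_a\pi_a\lambda_a$ therefore vanishes on $\phi(F)$, and hence on $L$. Averaging the dual constraints outside $S$ gives

$$
\bar\mu^\top\phi=0\ \text{ on }S,\qquad\bar\mu^\top\phi\ge g-\tau\ \text{ on }\Omega\setminus S.\tag{8}
$$

First suppose that no $\mu$ satisfies $\mu^\top\phi\ge1_{\Omega\setminus S}$, and take $g=1_{\Omega\setminus S}$. If $d_0<1$ for every $\Xi_a$, then (8) holds with some $\tau\in(0,1)$. The vector $\bar\mu/(1-\tau)$ contradicts the supposition. Hence $d_0=1$ for some $\Xi_a$.

Now suppose that $\mu_0^\top\phi\ge1_{\Omega\setminus S}$ for some $\mu_0$, and take $g=b1_{\Omega\setminus S}$. If $d_0<\infty$ for every $\Xi_a$, then (8) holds with some $\tau>0$. But then $\bar\mu+\tau\mu_0$ satisfies (7), a contradiction. Hence $d_0=\infty$ for some $\Xi_a$, and $\sup_{\Xi_a}g\ge d_0$ is infinite too. ∎

**Corollary 2 (Connected supports).** *Let $\Omega$ be connected and $h$ continuous. If $s=0$, then (2) is exact for every admissible event and every objective. If $s>0$, some conditional probability has $v=0$ and $d_0=1$.*

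By Theorem 1(a) and Lemma 3, $d_r$ is the value of (2) on the support $\Omega_r$. Replacing $\Omega$ by $\Omega_r$ in Theorems 2 and 3 therefore characterizes exactness at every depth.

## 3 Examples at the boundary of the moment cone

The class $\mathcal P_0$ is unrestricted in this section, except in Proposition 2.

### 3.1 Univariate examples

In the first example (A3) fails, and exactness depends on the event.

**Proposition 1.** *Let $\Omega=\mathbb R$, with $\mathbb EX=0$, $\mathbb EX^2=1$ and $\mathbb E(X-2)^+=0$. Let $\Xi=(-\infty,t]$. Then $d_0=v$ for all bounded $g$ if and only if $t<2$. Condition (G2) fails at $t=2$, and (G1) fails for $t>2$.*

The total failure in Theorem 3 is an effect of conditioning. Take $\Omega=\{0\}\cup[1,2]$ and $\mathbb EX=\mathbb EX^2=\eta\in(0,1)$. Only the Bernoulli distribution is feasible. As moment errors vanish, the mass at the isolated point $0$ tends to $1-\eta$. By Lemma 1(iii), the gap for $\Xi=\Omega$ and $0\le g\le1$ is at most $\eta$. Yet $\mathbb P(X>1\mid X\ge1)$ has $v=0$ and $d_0=1$, as one sees by moving the atom at $1$ slightly to the right.

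Unimodality changes the conclusion of Corollary 2.

**Proposition 2.** *Let $\mathcal P_0$ consist of the distributions on $\mathbb R$ that are unimodal about $0$ and have $m$ finite moments, and let $h_j(x)=x^j$. If $s>0$, there is only one feasible distribution $\mathbb P^*$. In that case, $d_0=v$ for all admissible events and all bounded $g$ if and only if $\mathbb P^*(\{0\})=0$.*

### 3.2 The depth cannot be reduced

We use a chain of parabolas, in the spirit of the standard examples of large singularity degree [21]. Let $\phi(x)=x$ on $\mathbb R^m$, and put

$$
\Gamma=\bigcup_{j=2}^m\Gamma_j,\qquad\Gamma_j=\{te_{j-1}+t^2e_j:|t|\le1\}.
$$

**Proposition 3.**

(a) *Let $m\ge1$, $\Omega=\Xi=\Gamma\cup\{te_1:0\le t\le1\}$ and $g=1_{\{x\ne0\}}$. Then $v=0$ and $d_{m-1}=1$.*

(b) *Let $m\ge2$, $\Xi=\{\pm e_1\}$, $\Omega=\Gamma\cup\Xi$ and $g(x)=x_1$. Then $v=0$ and $d_{m-2}=1$.*

In (b), $\Omega$ is compact and $h$, $g$ and $1_\Xi$ are continuous on it. For ordinary expectations, such data never give a gap at depth zero, by Lemma 1(iii) and weak compactness. Conditioning raises the required depth to $m-1$.

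## 4 Consequences for DRO with side information

Consider the problem $\inf_{u\in\mathcal U}\sup_{\mathbb P}\mathbb E_{\mathbb P}[f(u,X)\mid X\in\Xi]$, with the inner supremum as in (1). By Theorem 1, its value is obtained by minimizing (4) at depth $s$ jointly over $u$ and the dual variables. This program is convex if $\mathcal U$ is convex and $f$ is convex in $u$.

Van Eekelen [1] asks when the bound becomes uninformative, so that the problem reduces to robust optimization. Inequality (5) gives a criterion for this to happen for every objective.

**Corollary 3 (Uninformative events).** *For the unrestricted class, $v=\sup_\Xi g$ for every measurable $g$ if and only if $-\phi(\Xi)\subseteq\operatorname{cl}\operatorname{cone}\phi(S\setminus\Xi)$.*

The explicit reformulations in [1] use halfspace events, because the dual constraint on the complement of $\Xi$ is hard to handle in general. With componentwise mean absolute deviations, that constraint is polyhedral for every convex body of covariates around the mean. An inscribed cross-polytope plays the role that ellipsoids play in multivariate Chebyshev bounds [22].

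**Corollary 4 (Convex covariate sets).** *Let the ambiguity set on $\mathbb R^n$ be given by $\mathbb EX=0$ and $\mathbb E|X_i|\le\sigma_i$, with all $\sigma_i>0$. Let $\Xi=\mathbb R^{n_y}\times\Xi_z$, where $\Xi_z\subset\mathbb R^{n-n_y}$ is compact and convex with $0$ in its interior, and $n_y<n$. For $i>n_y$, put $a_i^\pm=\max\{t:\pm te_i\in\Xi\}$. Then the DRO value is the infimum of $\tau$ over $u\in\mathcal U$ and $\beta,\gamma\in\mathbb R^n$ subject to*

$$
\begin{aligned}
&|\beta|\le\gamma,\qquad a_i^\pm(\gamma_i\pm\beta_i)\ge\gamma^\top\sigma\quad(i>n_y),\\
&\tau+\beta^\top x+\gamma^\top(|x|-\sigma)\ge f(u,x)\quad\forall x\in\Xi,
\end{aligned}
$$

*where absolute values are taken componentwise.*

Neither (A1) nor (A2) is needed. If $f$ is a maximum of finitely many affine functions of $x$, the last constraint can be checked by one convex minimization over $\Xi$ per piece.

## 5 Conclusions and outlook

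Of the three assumptions in the strong duality theorem of [1], only the Slater condition is needed for exactness. For unrestricted and symmetric distributions, (G1) and (G2) are its weakest replacement for bounded objectives. When they fail, at most $m$ further multiplier vectors restore exactness.

Two questions remain. For a general convex class we have an exact dual and a formula for $d_0$, but no geometric characterization, and Proposition 2 shows that the answer depends on the class. We have also not addressed the complexity of checking (G1) and (G2), or of solving (4).

## Appendix: Proofs

**Proof of Lemma 1.** By admissibility there is $\nu^*\in\mathcal A$ with $W(\nu^*)=1$ and $\Phi(\nu^*)=0$.

(i) The stated inequality is the constraint of (2) for $W(\nu)=1$, and by scaling for $W(\nu)>0$. If $W(\nu)=0$, apply it to $\nu+t\nu^*$ and let $t\downarrow0$.

(ii) Let $y=\Phi(\nu)\in L$. For small $t>0$, the measure $t\nu+(1-tW(\nu))\nu^*$ shows that $ty\in D$. A convex absorbing subset of a finite-dimensional space is a neighborhood of $0$.

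(iii) The right-hand side is $\lim_{\varepsilon\downarrow0}\sup\{V(y):y\in D,\|y\|\le\varepsilon\}$. If $V$ is finite on $D$, this is its upper semicontinuous hull at $0$. That hull is the infimum of the affine majorants of $V$ [19, Theorem 12.1], and so its value at $0$ is $d_0$ by (i). If $V(y)=\infty$ for some $y$, concavity gives $V(ty)=\infty$ for $0<t\le1$, and both sides are infinite. ∎

**Proof of Lemma 2.** If $\lambda\in\mathcal K_r^*$, then $\mu_{r+1}-\varepsilon\lambda\in\mathcal K_r^*$ for small $\varepsilon>0$. Hence $0\le\varepsilon\lambda^\top y\le\mu_{r+1}^\top y=0$ on $\mathcal K_{r+1}$.

A linear functional that is nonnegative on $L$ vanishes there, so $L\subseteq\mathcal K_r$ for every $r$. If $\mathcal K_r$ is a subspace, it equals $L$. Otherwise $0$ is a relative boundary point of $\mathcal K_r$, so some element of $\mathcal K_r^*$ is not identically zero on $\mathcal K_r$. Then $\dim\mathcal K_{r+1}<\dim\mathcal K_r$. ∎

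**Proof of Lemma 3.** Since $\phi(\Omega)\subseteq\mathcal K$, the set $\Omega_r$ is the common zero set of $\mu_1^\top\phi,\dots,\mu_r^\top\phi$. The function $\mu_{r+1}^\top\phi$ is nonnegative on $\Omega_r$. Its integral against a measure on $\Omega_r$ therefore vanishes exactly when that measure is concentrated on $\Omega_{r+1}$. The first claim follows by induction.

For $r=s$, Richter's theorem applied to $(\phi,1_\Xi)$ gives $\operatorname{cone}\phi(S)=L$ and $D(S)=D\cap L$. Feasible distributions lie in $\mathcal A_s$, so they are concentrated on $S$. If $x\in S$, then $-\phi(x)=\Phi(\nu)$ for a finitely supported $\nu$, and normalizing $\delta_x+\nu$ gives a feasible distribution. ∎

**Proof of Corollary 1.** Put $\tilde g(t)=\mathbb E_{\mathbb T_t}[g\mid\Xi]$ on $\tilde\Xi$ and $\tilde g=0$ elsewhere. This function is bounded if $g$ is. By Richter's theorem, the cone $\{(\Phi,W,N)(\nu):\nu\in\mathcal A\}$ is generated by the vectors $(\Phi,W,N)(\mathbb T_t)$. These are positive multiples of $(\tilde\phi,1_{\tilde\Xi},\tilde g1_{\tilde\Xi})(t)$.

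Both $v$ and $d_0$ depend only on this cone. They therefore equal their counterparts for the unrestricted class on $\mathcal T$, and Theorem 2 gives sufficiency. If $\iota$ exists, every bounded measurable function $\hat g$ on $\mathcal T$ agrees on $\tilde\Xi$ with the $\tilde g$ obtained from $g=\hat g\circ\iota$. Theorem 2 then gives necessity. ∎

**Proof of Corollary 2.** The case $s=0$ is Theorem 1. If $s>0$, then $\emptyset\ne S\ne\Omega$. A vector $\mu$ with $\mu^\top\phi\ge1_{\Omega\setminus S}$ would lie in $\mathcal K^*$ and so vanish on $L$. The continuous function $\mu^\top\phi$ would then be $0$ on $S$ and at least $1$ elsewhere, contradicting connectedness. Apply Theorem 3(b). ∎

**Proof of Proposition 1.** Here $\phi(x)=(x,x^2-1,(x-2)^+)$. The third coordinate is nonnegative, and $\phi(-2)+6\phi(0)+\phi(2)=0$. Hence $L=\mathbb R^2\times\{0\}$ and $S=(-\infty,2]$.

Let $t<2$. Then $C_1=\emptyset$, so (G1) holds. For $(\alpha_1,\alpha_2,\alpha_3)\in\Lambda(S)$, put $p(x)=\alpha_1x+\alpha_2(x^2-1)$. Boundedness below on $(-\infty,t]$ makes $p$ convex, and $p(2)\ge0$. Hence $(\alpha_1,\alpha_2,|p'(2)|)\in\Lambda(\Omega)$, and this vector has the same projection onto $L$. Thus $T(\Omega)\cap L\subseteq T(S)$, and (G2) holds.

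Let $t=2$. Then $\phi(2)=\lim_{x\downarrow2}\phi(x)\in T(\Omega)$, and $-\varepsilon\phi(2)\in C_0=D(S)$ for small $\varepsilon>0$. The vector $(-1,0,0)\in\Lambda(S)$ shows that $\phi(2)\notin T(S)$. So (G2) fails.

Let $t>2$. Then $\phi(2)\in\operatorname{cl}C_1$, and $-\phi(2)\in R\,D(S)$ for large $R$. So (G1) fails. Theorem 2 completes the proof. ∎

**Proof of Proposition 2.** By Khinchine's theorem, the distributions unimodal about $0$ are the laws of $\xi Y$, with $\xi$ uniform on $[0,1]$ and independent of $Y$. Since $s>0$, there is a nonzero $\alpha\in\mathcal K^*$. The polynomial
$$
p(y)=\sum_{j=1}^m\alpha_j\Big(\frac{y^j}{j+1}-q_j\Big)
$$
is nonconstant and nonnegative, and feasibility forces $\mathbb Ep(Y)=0$. It has $k\ge1$ distinct real zeros, with $2k\le m$. A distribution on these zeros is determined by its moments of orders $0,\dots,k-1$. So the feasible mixing variable $Y^*$ is unique in law, and $\mathbb P^*(\{0\})=\Pr(Y^*=0)$.

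Let $\mathbb P_\ell$ be the law of $\xi Y_\ell$, and suppose $\Phi(\mathbb P_\ell)\to0$. The moments $\mathbb EY_\ell^{2k}$ are bounded. Hence the sequence is tight, and moments of lower order pass to weak limits. Since $\mathbb Ep(Y_\ell)\to0$, each limit is concentrated on the zeros of $p$. Thus $Y_\ell\to Y^*$ in law.

The law of $\xi y$ is continuous in total variation at every $y\ne0$. If $\Pr(Y^*=0)=0$, Skorokhod's representation and dominated convergence give $\mathbb P_\ell\to\mathbb P^*$ in total variation. Since $\mathbb P^*(\Xi)>0$, Lemma 1(iii) gives $d_0=v$.

Otherwise, move the atom of $Y^*$ at $0$ to $1/\ell$. For $\Xi=\mathbb R$ and $g=1_{\{x\neq0\}}$, Lemma 1(iii) gives $d_0=1>v$. ∎

**Proof of Proposition 3.** Let $B$ be the segment $\{te_1:0\le t\le1\}$ in (a), and $B=\{0,\pm e_1\}$ in (b). We claim that
$$
\Omega_r=B\cup\Gamma_2\cup\dots\cup\Gamma_{m-r}\qquad(0\le r\le m-1).
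$$
This holds for $r=0$. A linear function that is nonnegative on $\Gamma_j$ has zero coefficient on $x_{j-1}$. If the claim holds for some $r\le m-2$, the nonnegative linear functions on $\Omega_r$ are therefore the nonnegative multiples of $x_{m-r}$. Passing to their common zero set gives the claim for $r+1$.

In (a), $S=\{0\}$, so $v=0$. On $\Omega_{m-1}=B$, the dual constraint gives $\tau+t\lambda^\top e_1\ge1$ for $0<t\le1$. Hence $\tau\ge1$.

In (b), $S=B$, and feasible distributions give equal mass to $\pm e_1$. So $v=0$. Since $\Gamma_2\subseteq\Omega_{m-2}\setminus\Xi$, the dual constraint forces $\lambda^\top e_1=0$. Hence $\tau\ge g(e_1)=1$.

In both cases $(\lambda,\tau)=(0,1)$ is feasible. ∎

**Proof of Corollary 3.** Always $v\le\sup_\Xi g$. Suppose the inclusion holds and $v<\infty$. Then $\Xi\subseteq S$. The vector $\kappa$ in (5) is nonnegative on $\phi(S\setminus\Xi)$, so $\kappa^\top\phi\le0$ on $\Xi$. Hence $g\le v$ on $\Xi$.

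If the inclusion fails at $x_0\in\Xi$, separation gives $\kappa$ with $\kappa^\top\phi\ge0$ on $S\setminus\Xi$ and $\kappa^\top\phi(x_0)>0$. For $g=\kappa^\top\phi$ we get $v\le0<g(x_0)$. ∎

**Proof of Corollary 4.** Add a slack vector $\zeta\ge0$ to the sample space, and put $\phi(x,\zeta)=(x,|x|+\zeta-\sigma)$. Let $(\beta,\gamma)\in\mathcal K^*$. Large values of $\zeta$ give $\gamma\ge0$, and $(x,\zeta)=0$ gives $\gamma^\top\sigma\le0$. So $\gamma=0$, and then $\beta=0$. Hence $s=0$, and Theorem 1 applies at depth zero.

After eliminating $\zeta$, constraint (3) consists of $\gamma\ge0$, the stated constraint on $\Xi$, and

$$
\beta^\top x+\gamma^\top|x|\ge\gamma^\top\sigma\quad\forall x\notin\Xi.\tag{9}
$$

Assume (9). For $i>n_y$, letting $x$ tend to $\pm a_i^\pm e_i$ from outside $\Xi$ gives $a_i^\pm(\gamma_i\pm\beta_i)\ge\gamma^\top\sigma\ge0$. For $i\le n_y$, fix the covariates outside $\Xi_z$ and let $x_i\to\pm\infty$ to get $|\beta_i|\le\gamma_i$.

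Conversely, assume the stated linear inequalities, which imply $\gamma\ge0$. If $x\notin\Xi$, then
$$
\sum_{i>n_y}\Big(\frac{x_i^+}{a_i^+}+\frac{x_i^-}{a_i^-}\Big)>1,
$$
since otherwise its covariate part would be a convex combination of $0$ and the points $\pm a_i^\pm e_i$. Therefore
$$
\beta^\top x+\gamma^\top|x|\ge\sum_{i>n_y}\big((\gamma_i+\beta_i)x_i^++(\gamma_i-\beta_i)x_i^-\big)\ge\gamma^\top\sigma,
$$
which is (9). ∎

## References

1. W. J. E. C. van Eekelen. A generalized moment approach to sharp bounds for conditional expectations. arXiv:2401.00090, 2024.
2. K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 1962.
3. J. H. B. Kemperman. The general moment problem, a geometric approach. *Ann. Math. Statist.* 39, 1968.
4. A. Shapiro. On duality theory of conic linear problems. In *Semi-Infinite Programming*, Kluwer, 2001.
5. I. Popescu. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Math. Oper. Res.* 30, 2005.
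6. S. Halaseh, V. Magron and M. Skomra. Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072, 2026.
7. B. Betrò, F. Ruggeri and M. Męczarski. Robust Bayesian analysis under generalized moments conditions. *J. Statist. Plann. Inference* 41, 1994.
8. B. Betrò and A. Guglielmi. Methods for global prior robustness under generalized moment conditions. In *Robust Bayesian Analysis*, Springer, 2000.
9. K. Salako and R. T. Muhammad. Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315, 2026.
10. R. J. Duffin, R. G. Jeroslow and L. A. Karlovitz. Duality in semi-infinite linear programming. In *Semi-Infinite Programming and Applications*, Springer, 1983.
11. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 1981.
12. M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* 167, 2018.
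13. P. J. di Dio and K. Schmüdgen. The multidimensional truncated moment problem: atoms, determinacy, and core variety. arXiv:1703.01497.
14. G. Blekherman and L. Fialkow. The core variety and representing measures in the truncated moment problem. arXiv:1804.04276.
15. B. Bouchard and M. Nutz. Arbitrage and duality in nondominated discrete-time models. *Ann. Appl. Probab.* 25, 2015.
16. M. Burzoni, M. Frittelli and M. Maggis. Model-free superhedging duality. *Ann. Appl. Probab.* 27, 2017.
17. M. Larsson, A. Ramdas and J. Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974.
18. W. Dinkelbach. On nonlinear fractional programming. *Management Sci.* 13, 1967.
19. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
20. H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3, 1957.
21. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.
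22. L. Vandenberghe, S. Boyd and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Rev.* 49, 2007.
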